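# How Long Does an Optimal Seller Take to Learn an Unknown Buyer's Valuation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller with unlimited supply and unlimited time posts one price per period to a buyer whose valuation is a fixed, unknown integer in $[0,\ldots,N]$. Belegradek, Kalpakis, and Yesha showed how to compute a strategy that minimizes the lost profit, summed over all valuations. How many periods pass before a seller who follows such a strategy knows the valuation?

We answer this question for every strategy that attains the minimum exactly. The worst-case learning time is $\sqrt{2N}+(72N)^{1/4}+O(N^{1/6})$. For a uniformly distributed valuation, the mean learning time is $\Theta(\sqrt N/(\log N)^{\log_2(3/2)})$, while the typical learning time is smaller still, namely $\sqrt N/(\log N)^{1/(2\ln 2)+o(1)}$. In the uniform case we also find the order of every positive moment, and we prove that the logarithm of the learning time is asymptotically normal. The explanation is that an optimal strategy behaves as if it kept a budget, which is multiplied by a nearly uniform random factor in each of about $\log_2\log_2N$ phases.

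**Keywords:** *Pricing strategies, learning time, optimal search trees, tree height, limit laws.*

## 1 Introduction

We study the duration of price experimentation in the market model of Belegradek, Kalpakis, and Yesha [1]. We use its basic version:

- The buyer has a constant integer valuation $X\in[0,\ldots,N]$. The seller knows only $N$.
- In every period the seller posts a price $P$, and observes whether a deal occurs. A deal occurs exactly when $P\le X$.
- The seller loses $X-P$ in a period with a deal, and $X$ in a period without one. Supply and time are unlimited.

An admissible strategy, that is, one that asks no redundant questions, is a binary search tree with leaves $0,\ldots,N$. Its *total loss* is the sum of its losses over all periods and all valuations. We call it *optimal* if it minimizes the total loss. The *learning time* $D(X)$ is the depth of the leaf $X$. Optimal trees are computed in [1] by dynamic programming. Appendix B of that paper plots their height against $N$, but no formula for it is given.

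Our question is "how is the learning time of an optimal seller distributed?"

The size of the loss has received much attention. Karp et al. [6] considered the same loss in congestion control, and gave a strategy that loses $O(N\log\log N)$ on every input. Kleinberg and Leighton [7] proved that the optimal regret over $n$ periods, for a fixed valuation in $[0,1]$, is $\Theta(\log\log n)$. Cesa-Bianchi et al. [2] treat several unknown valuations, and Leng and Kempe [8] treat worst-case search with distance-dependent costs. We know of no earlier asymptotic result on the height or the leaf depths of the exactly optimal pricing trees.

Loss bounds of this kind do not determine the learning time. For example, let $h=N^{1/\log\log N}$. In each phase, cut the current interval, of size $n$, into about $\min\{h,\max\{2,N/n\}\}$ equal parts, and scan them upward. There are $O(\log\log N)$ phases, each costing $O(N)$, and $X$ is found in $N^{o(1)}$ periods. Exact optimality turns out to force a much slower search.

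We prove the following for every optimal tree. In the last two statements $X$ is uniform. Logarithms are to base 2 unless written $\ln$.

- The height is $\sqrt{2N}+(72N)^{1/4}+O(N^{1/6})$ (Theorem 4.2).
- For each fixed $q>0$, $\mathbb E D^q=\Theta\big(N^{q/2}(\log N)^{-\log(1+q/2)}\big)$ (Theorem 5.3).
- The variable $\ln(\sqrt N/D)$ is asymptotically normal, with center $\frac12\log\log N$ and scale $\frac12\sqrt{\log\log N}$ (Theorem 5.4).

Thus the maximum, root mean square, mean, and median learning times all have the form $\sqrt N/(\log N)^{\beta+o(1)}$, with four different exponents: $\beta=0$, $0.5$, $0.584\ldots$, and $0.721\ldots$, respectively.

We describe an optimal tree by a threshold on the marginal cost of a leaf. This idea is familiar from trees with two fixed edge costs; see Varn [9], Kapoor and Reingold [5], and Choi and Golin [3]. Here the marginal cost depends on the sizes and positions of subtrees, so the threshold describes the tree only implicitly. Our main step is to recover the subtree sizes from it, with an error bound that is uniform over all scales.

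Section 2 contains notation and local properties of optimal trees. Section 3 determines the subtree sizes. Section 4 computes the height, and Section 5 treats a random valuation. We conclude in Section 6.

## 2 Preliminaries

Throughout, $N$ is sufficiently large and $T$ is any optimal tree on $[0,\ldots,N]$. Implied constants are absolute, except that they may depend on $q$ in moment estimates.

For a node $v$, let $n(v)$ be the number of leaves below it (its *size*), and let $\ell(v)$ be the smallest of them. Let $d(v)$ be its depth, and let $r(v)$ be the number of left edges on the path from the root to $v$. An internal node has a left child $v^-$ (no deal) and a right child $v^+$ (deal), and it posts the price $\ell(v^+)$. The *spine* of $v$ is the path $v,v^+,v^{++},\ldots$.

The deal leading to a right child $w$ loses $0,1,\ldots,n(w)-1$ on the leaves of $w$. Hence, for any tree,

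$$total\_loss=\sum_X X\,r(X)+\sum_{w\text{ a right child}}\binom{n(w)}2. \tag{1}$$

We use the scales

$$L=\lfloor\log\log N\rfloor,\qquad \alpha_k=1-2^{-k},\qquad \varepsilon_k=N^{-1/2^k},\qquad M_k=N\varepsilon_k=N^{\alpha_k}.$$

They satisfy

$$\varepsilon_{k-1}=\varepsilon_k^2,\qquad M_{k-1}=\varepsilon_kM_k,\qquad M_k^2=NM_{k-1},\qquad 4^{-2^j}<\varepsilon_{L-j}\le 2^{-2^j}. \tag{2}$$

**Lemma 2.1** *Let $v$ be an internal node of $T$ with price $p$, and let $a=n(v^-)$ and $b=n(v^+)$. Then*

$$\frac1b-\frac1{a+b}\ge\frac1{15p}\qquad\text{and}\qquad b\ge\frac a{50}.$$

**Proof:** Let $S(u)$ be the sum of the leaves below $u$, so that $S(u)\ge\binom{n(u)}2$. Suppose that $v^-$ is internal, with children of sizes $a_1$ and $a_2$. The rotation $((A_1,A_2),B)\to(A_1,(A_2,B))$ at $v$ cannot decrease (1). Therefore

$$S(v^{--})\le\binom{a_2+b}2-\binom{a_2}2\le ab+\frac{b^2}2. \tag{3}$$

The first inequality gives $a_1\le a_2+b$. So two consecutive left edges, anywhere in $T$, at least halve the size.

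Next, we show that every internal node $v$ satisfies

$$S(v^-)\ge\frac38\binom b2. \tag{4}$$

We may assume $b\ge2$. Put $w=v^+$. Let $z=w^-$ if this node is a leaf, and let $z=w^{--}$ otherwise. In both cases $n(z)\le b/2$. Replace the subtree at $v$ by the subtree at $w$, and within it replace $z$ by a new node whose children are $v^-$ and $z$.

The order of the leaves is preserved. Each leaf of $v^-$ gains at most two left edges, and the other leaves gain none. In the second sum of (1), the term of $w$ is replaced by that of $z$. By optimality,

$$0\le 2S(v^-)-\binom b2+\binom{n(z)}2\le 2S(v^-)-\frac34\binom b2,$$

which is (4).

Since $S(v^-)\le ap$, we obtain $b^2\le11ap$, which also holds for $b=1$. As $a\le p$, this gives $b\le4p$. Thus $1/b-1/(a+b)=1/(b+b^2/a)\ge1/(15p)$.

For the second claim we may assume $a\ge50$. By (4) at $v^-$ and the bound $S(v^{--})\ge\binom{a_1}2$,

$$S(v^{--})\ge\frac38\binom{\max(a_1,a_2)}2\ge\frac{3a^2}{128}.$$

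If $b<a/50$, this contradicts (3). ■

**Corollary 2.2** *(a) The path to a leaf $X$ has $O(\log N)$ left edges, and contains at most $15X/m$ right children of size at least $m$. Moreover, $D(X)=O(\sqrt X+\log N)$.*

*(b) For every node $v$ and every $j\ge0$, at most $324M_j$ leaves are reached from $v$ using at most $j$ left edges.*

**Proof:** A left edge multiplies the size by at most $50/51$. The reciprocal of the size increases along the path, and a right edge increases it by at least $1/(15X)$. Finally, fewer than $m$ nodes of the path have size less than $m$. Taking $m=\sqrt X+1$ proves (a).

For (b), let $g_j$ be the maximum of the count over all $v$. Then $g_0=1$. For $j\ge1$, put $m=\sqrt{Ng_{j-1}}\le2N$. A spine has at most $1+15N/m\le17N/m$ nodes of size at least $m$. The left child of each contributes at most $g_{j-1}$ leaves to the count, and fewer than $m$ leaves remain. So $g_j\le18\sqrt{Ng_{j-1}}$, and the claim follows by induction from (2). ■

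## 3 Ranking the Nodes of an Optimal Tree

First, we compute the cost of adding a leaf. In any tree, let $A(v)$ be the set of right children on the path from the root to $v$, including $v$ if it is a right child. Define

$$\mu(v)=\ell(v)(r(v)+1)+\sum_{X\ge\ell(v)}r(X)+\sum_{w\in A(v)}n(w).$$

Split a leaf $y$ into two leaves $y$ and $y+1$, and increase the labels of all later leaves by one. The first sum in (1) grows by $y(r(y)+1)+\sum_{X\ge y}r(X)$, and the second by $\sum_{w\in A(y)}n(w)$. So the total loss grows by exactly $\mu(y)$.

A *cherry* is a node whose two children are leaves. Define the *slack* of a node of $T$ by

$$\sigma(v)=1+\max_{c\text{ a cherry}}\mu(c)-\mu(v).$$

Write $R(u)=\sum_{X\text{ below }u}(r(X)-r(u))$. The definition of $\mu$ gives

$$\sigma(v^-)=\sigma(v)-\ell(v),\qquad \sigma(v^+)=\sigma(v)-n(v^+)+R(v^-). \tag{5}$$

Let $H$ be the height of $T$, and put $G=\max\{H+2,\lceil\sqrt N\rceil\}$. By Corollary 2.2, $G=O(\sqrt N)$.

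**Lemma 3.1** *Every cherry has slack at least $1$, and every leaf has slack less than $G$.*

**Proof:** The first claim holds by definition. For the second, it suffices to show that $\mu(y)\ge\mu(c)-d(c)-1$ for every leaf $y$ and every cherry $c$. If $y$ is a child of $c$, then $\mu(y)\ge\mu(c)$ by (5).

Otherwise, contract $c$ to a leaf and relabel. This gives a tree on $[0,\ldots,N-1]$, with its own function $\mu'$. Splitting $c$ restores the optimal tree $T$, so $\mu'(y)\ge\mu'(c)$. The contraction increases none of the three terms of $\mu(y)$, so $\mu(y)\ge\mu'(y)$. Finally,

$$\mu(c)-\mu'(c)=r(c)+1+|A(c)|=d(c)+1.$$

Together these give the required inequality. ■

**Lemma 3.2** *If $\sigma(v)\le k\ell(v)$ for an integer $k\ge0$, then every path from $v$ to a leaf has at most $k$ left edges. In particular, every internal node has positive slack.*

**Proof:** We use induction on $n(v)$, for all $k$ at once. Leaves are trivial, so let $v$ be internal.

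If $k=0$, then $\sigma(v^-)\le0$, so $v^-$ is a leaf. Then $R(v^-)=0$ and $\sigma(v^+)\le0$, so $v^+$ is a leaf as well. This contradicts Lemma 3.1.

If $k\ge1$, then $\sigma(v^-)\le(k-1)\ell(v^-)$. By induction, $R(v^-)\le(k-1)n(v^-)$, and (5) gives $\sigma(v^+)\le k\ell(v^+)$. The induction hypothesis for the two children proves the claim. ■

Define the *rank* of a leaf to be $0$. The rank of an internal node is $\lceil\sigma(v)/\ell(v)\rceil$, or $\infty$ if $\ell(v)=0$. For each integer $k$, define the *budget*

$$t_k(v)=\sigma(v)-(k-1)\ell(v).$$

We record three consequences.

**(R1)** Ranks never increase along an edge, and a finite rank decreases along a left edge. A node of rank at most $k$ has size at most $324M_k$. These facts follow from Lemma 3.2, its proof, and Corollary 2.2(b).

**(R2)** If $v$ has rank $k$, where $1\le k\le L$, then $1\le t_k(v)\le\ell(v)\le N$ and

$$t_{k-1}(v^-)=t_k(v),\qquad t_k(v^+)=t_k(v)-n(v^+)-\Delta(v),\qquad 0\le\Delta(v)\le324M_{k-1}. \tag{6}$$

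Here $\Delta(v)=(k-1)n(v^-)-R(v^-)$. This is the sum, over $0\le j\le k-2$, of the number of leaves reached from $v^-$ with at most $j$ left edges. The bound follows from Corollary 2.2(b), since $M_{j-1}\le M_j/2$ for $j\le L$.

**(R3)** If $v$ has rank $1$, then all left children in its subtree are leaves, so the seller raises the price by one in each period. By (5), the slack of the last leaf is $\sigma(v)-\binom{n(v)}2$, and it is one less than the slack of a cherry. Hence

$$\binom{n(v)}2\le t_1(v)<\binom{n(v)}2+G. \tag{7}$$

Second, we show that the budget determines the size. Define

$$c_0=1,\qquad c_k=\sqrt{c_{k-1}/\alpha_k},\qquad f_k(t)=c_k\max(t,0)^{\alpha_k}\quad(k\ge1).$$

Then $c_1=\sqrt2$, $c_2^4=32/9$, and $1\le c_k\le\sqrt2$ for all $k$. For $k\ge2$ and $t>0$,

$$f_k(t)f_k'(t)=f_{k-1}(t). \tag{8}$$

**Theorem 3.3** *Every node of rank at most $1$ satisfies $n(v)=f_1(t_1(v))+O(N^{1/4})$. Uniformly for $2\le k\le L$, every node of rank at most $k$ satisfies*

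$$n(v)=f_k(t_k(v))+O(M_{k-1}).$$

**Proof:** Let $E_k$ be the maximum of $|n(v)-f_k(t_k(v))|$ over the nodes of rank at most $k$. Lemma 3.1 and (7) give $E_1=O(\sqrt G)=O(N^{1/4})$.

Fix $k\ge2$, and write

$$F=f_k,\qquad E=E_{k-1},\qquad B=M_{k-1}+E/\varepsilon_k,\qquad e(v)=n(v)-F(t_k(v)).$$

We show that $E_k=O(B)$. A node of rank less than $k$ has $t_k(v)<G$ and size $O(M_{k-1})$. For such a node $|e(v)|=O(M_{k-1})$, since $F(G)=O(\sqrt N)$.

Now let $v$ have rank $k$. Put $w=v^+$, $t=t_k(v)$, $t'=t_k(w)$, and $a=n(v^-)$. By (6), $|a-f_{k-1}(t)|\le E$. Also,

$$e(v)-e(w)=a-\big(F(t)-F(t')\big),$$

and $F'\ge\varepsilon_k/2$ on $(0,N]$. We prove both bounds on $e(v)$ by induction up the spine.

*Upper bound.* If $w$ has rank less than $k$, then $e(v)\le n(v)\le648M_{k-1}$. Otherwise $t'\ge1$, and concavity and (6) give $F(t)-F(t')\ge F'(t)(n(v)-a)$. By (8),

$$e(v)-e(w)\le F'(t)\big(a+2E/\varepsilon_k-e(v)\big).$$

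Thus $e(v)\le\max\{e(w),\,a+2E/\varepsilon_k\}$. It follows that $e(v)\le648B$ for all nodes of rank $k$.

*Lower bound.* If $t'<G$, the bounds already proved give $n(w)=O(B)$. Then $t=O(B)$ by (6), and $e(v)\ge-\sqrt2\,t\ge-O(B)$.

If $t'\ge G$, then $w$ has rank $k$. Put $\lambda=F'(t')$. Since $t'\ge\sqrt N$, we have $0<\lambda\le\sqrt{2\varepsilon_k}\le1$. Concavity gives $F(t)-F(t')\le\lambda(n(w)+\Delta(v))$, while $a\ge f_{k-1}(t')-E=\lambda F(t')-E$. Therefore

$$e(v)\ge(1-\lambda)e(w)-\lambda\big(\Delta(v)+2E/\varepsilon_k\big)\ge\min\{e(w),\,-324B\}.$$

We have proved that $E_k\le C(M_{k-1}+E_{k-1}/\varepsilon_k)$ for an absolute constant $C$. In particular, $E_2=O(M_1)$. For $k\ge3$, (2) gives

$$\frac{E_k}{M_{k-1}}\le C+C\varepsilon_k\,\frac{E_{k-1}}{M_{k-2}}.$$

By (2), $C\varepsilon_k\le1/2$ for all but the last $O(1)$ values of $k\le L$. So the ratios $E_k/M_{k-1}$ are uniformly bounded. ■

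Third, we show that nodes of high rank are large. From now on $K=L-j_0$, where $j_0\ge1$ is a sufficiently large absolute constant. Thus $\varepsilon_k$ is as small as we need for all $k\le K$, while $\varepsilon_K$ is bounded away from zero. The constants in Lemmas 3.4, 5.1, and 5.2 do not depend on $j_0$.

**Lemma 3.4** *Let $1\le k\le K$ and $\varepsilon_k^{1/3}\le\delta\le1$. Let $v$ have rank greater than $k$, with $\ell(v)\ge\delta N$.*

*(a) If the rank of $v$ exceeds $k+1$, then the rank of $v^-$ is exactly one less than that of $v$.*

*(b) If $v$ has rank $k+1$, let $z$ be the first node of rank at most $k$ on its spine. Then $z$ has rank $k$, $t_k(z)\ge\ell(z)-648M_k$, and $n(z)\ge\delta M_k/4$.*

*(c) In both cases, $n(v)\ge\delta M_k/4$.*

**Proof:** Note that $\delta N\ge N^{5/6}>2G$. In case (a), $\sigma(v^-)>\ell(v)>G$. So $v^-$ is internal, and (5) gives its rank.

In case (b), apply (6) to the parent of $z$. This gives $t_{k+1}(z)\ge-648M_k$, and so

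$$t_k(z)\ge\ell(z)-648M_k\ge\delta N/2>G.$$

Hence $z$ is internal and has rank $k$. The error in Theorem 3.3 is $O(\varepsilon_k^{1/2}M_k)$ for every $k\ge1$. Thus $n(z)\ge\delta M_k/2-O(\varepsilon_k^{1/2}M_k)\ge\delta M_k/4$.

For (c), follow left edges until the rank is $k+1$, and apply (b). ■

## 4 Bounding the Maximum Learning Time

For a leaf $X$, let $u_k=u_k(X)$ be the first node of rank at most $k$ on the path to $X$, and let $s_k=t_k(u_k)$. First, we count the periods that precede the final scan, which starts at $u_1$.

**Lemma 4.1** *If $N^{-1/24}\le\delta\le1/2$ and $X\ge2\delta N$, then*

$$d(u_1)\le(72N)^{1/4}+O(N^{1/6}/\delta).$$

*For $X=N$, we have $d(u_1)=(72N)^{1/4}+O(N^{1/6})$ and $s_1=N-O(\sqrt N)$.*

**Proof:** We count the nodes of rank at least $2$ on the path. Those with $\ell<\delta N$ have size greater than $\delta N$. By Corollary 2.2(a), there are $O(1/\delta+\log N)$ of them. Among the others, those of rank at least $4$ have size at least $\delta M_3/4$, by Lemma 3.4. There are $O(N^{1/8}/\delta)$ of these.

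Let $k\in\{2,3\}$. By (R1), the nodes of rank $k$ with $\ell\ge\delta N$ on the path are consecutive nodes $v_0,\ldots,v_{m-1}$ of one spine. Assume $m\ge1$, and put $v_m=v_{m-1}^+$ and $x_i=t_k(v_i)$. By (6) and Theorem 3.3,

$$x_i-x_{i+1}=f_k(x_i)+O(M_{k-1})\qquad(i<m). \tag{9}$$

By (6) and Lemma 3.4(c), also $x_i-x_{i+1}\ge\delta M_{k-1}/4$ for $i\le m-2$.

Let $\tau_k=(C_0M_{k-1})^{1/\alpha_k}$ for a large constant $C_0$. Then $\tau_2=\Theta(N^{2/3})$ and $\tau_3=\Theta(N^{6/7})$. The number of $i<m$ with $x_i\le\tau_k$ is at most

$$1+\frac{4\tau_k}{\delta M_{k-1}}=O(N^{1/6}/\delta).$$

The other indices form an initial segment $0\le i<m'$. For these, (9) gives $x_{i+1}=(1-o(1))x_i>0$. Put $y_i=x_i^{1/2^k}$ for $i\le m'$. By (9) and the mean value theorem,

$$y_i-y_{i+1}=2^{-k}\big(c_k+O(M_{k-1}x_i^{-\alpha_k})\big)\big(1+O(1/y_i)\big)\ge2^{-k-1}.$$

For $k=3$, this gives $m'=O(N^{1/8})$.

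For $k=2$, since $y_i^2\le\sqrt N$, it gives $y_i-y_{i+1}=c_2/4+O(\sqrt N/y_i^3)$. The numbers $y_i$ with $i<m'$ exceed $N^{1/6}$ and are at least $1/8$ apart. So the error terms sum to $O(N^{1/6})$, and

$$m'=\frac4{c_2}(y_0-y_{m'})+O(N^{1/6}). \tag{10}$$

Since $4/c_2=72^{1/4}$ and $y_0\le N^{1/4}$, the first claim follows.

Now let $X=N$ and $\delta=1/2$. The path is the spine of the root. By Lemma 2.1, the parent of $u_3$ has size at most $51n(u_3)=O(M_3)$, so it has $\ell\ge N/2$. By Lemma 3.4(c), its size is at least $M_3/8$. Hence $n(u_3)\ge M_3/408>324M_2$, and $u_3$ has rank exactly $3$.

Two applications of Lemma 3.4(b) show that $u_2$ and $u_1$ have ranks $2$ and $1$, with $s_2=N-O(N^{3/4})$ and $s_1=N-O(\sqrt N)$. In (10) we therefore have $y_0=N^{1/4}-O(1)$. Also $x_m=t_2(u_1)\le0$, so $x_{m'}\le\tau_2$ and $y_{m'}=O(N^{1/6})$. This proves the second claim. ■

Second, we add the length of the final scan.

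**Theorem 4.2** ***(Worst case.)*** *Every tree that minimizes the total loss on $[0,\ldots,N]$ has height*

$$\sqrt{2N}+(72N)^{1/4}+O(N^{1/6}).$$

*The same formula holds for the depth of the leaf $N$.*

**Proof:** By Corollary 2.2(a), there is a constant $0<\delta\le1/2$ such that $D(X)\le\sqrt N$ for all $X<2\delta N$. For the other leaves, (7) gives

$$D(X)\le d(u_1)+n(u_1)-1\le d(u_1)+\sqrt{2N},$$

and Lemma 4.1 gives the upper bound.

For $X=N$ we have $D(X)=d(u_1)+n(u_1)-1$. By Lemma 4.1 and (7), $\binom{n(u_1)}2=N-O(\sqrt N)$. Hence $n(u_1)=\sqrt{2N}+O(1)$, which gives the matching lower bound. ■

## 5 Finding the Distribution of the Learning Time

In this section $X$ is uniform on $[0,\ldots,N]$ and $D=D(X)$. First, we show that the budget is rarely very small when a new rank is entered.

**Lemma 5.1** *For $2\le k\le K$, we have $\Pr(s_k<N\varepsilon_k^{2/3})=O(\varepsilon_k^{1/18})$.*

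**Proof:** Write $\varepsilon=\varepsilon_k$ and $\delta=\varepsilon^{1/18}$. A *block* is a node of rank at most $k$ whose parent has larger rank. The root has infinite rank, so the blocks partition the leaves. Call a block $u$ *bad* if $t_k(u)<N\varepsilon^{2/3}$. Since $\alpha_k\ge3/4$, Theorem 3.3 shows that a bad block has size $O(\varepsilon^{1/2}M_k)$. Let $v$ be the parent of a bad block $u$.

*Case 1: $\ell(v)<\delta N$.* If $u$ is a left child, then $\ell(u)=\ell(v)$. If it is a right child, then $n(v)\le51n(u)$. Either way, all leaves of $u$ are at most $\delta N+O(M_k)$. These blocks contain $O(\delta N)$ leaves in total.

*Case 2: $\ell(v)\ge\delta N$.* By Lemmas 2.1 and 3.4(c), $n(v^+)\ge\delta M_k/204$, which is too large for a bad block. So $u=v^-$. By Lemma 3.4(a), $v$ has rank $k+1$, and by (6), $0<t_{k+1}(v)<N\varepsilon^{2/3}$.

Group these parents according to the node $z$ of Lemma 3.4(b). Each such $z$ is a block of size at least $\delta M_k/4$, so there are $O(1/(\delta\varepsilon))$ groups. The members of a group lie on one spine, along which $t_{k+1}$ drops by at least $n(z)$ per edge until $z$ is reached. So a group has $O(\varepsilon^{2/3}/(\delta\varepsilon))$ members. The number of leaves in these bad blocks is therefore

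$$O\left(\frac1{\delta\varepsilon}\cdot\frac{\varepsilon^{2/3}}{\delta\varepsilon}\cdot\varepsilon^{3/2}N\right)=O(\varepsilon^{1/6}\delta^{-2}N)=O(\delta N).$$

Adding the two cases and dividing by $N+1$ proves the lemma. ■

Second, we extract independent uniform variables from the search path. Note that $u_0$ is the leaf $X$. For $2\le k\le L$, let $b_k$ be the number of leaves of $u_k$ that lie to the right of all leaves of $u_{k-1}$. Let $b_1$ be the number of leaves of $u_1$ to the *left* of $X$. Take independent uniform variables $V_1,\ldots,V_L$ on $(0,1)$, independent of $X$, and set

$$U_k=\frac{b_k+V_k\,n(u_{k-1})}{n(u_k)}.$$

Let $\mathcal F_k$ be the $\sigma$-field generated by $u_k,V_{k+1},\ldots,V_L$. These fields grow as $k$ decreases, and $U_k$ is $\mathcal F_{k-1}$-measurable. Given $\mathcal F_k$, the leaf $X$ is uniform below $u_k$, and so $U_k$ is uniform on $(0,1)$. Consequently, $U_1,\ldots,U_k$ are independent uniform variables, and they are jointly independent of $\mathcal F_k$.

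Put $Z=U_1f_1(s_1)$. We claim that, for every outcome,

$$D=Z+O(N^{23/48}). \tag{11}$$

By (R3), $D-d(u_1)$ differs from $U_1n(u_1)$ by at most $1$. For $X\ge2N^{23/24}$, Lemma 4.1 and Theorem 3.3 then give $D=Z+O(N^{1/4})$. For smaller $X$, both $D$ and $Z$ are $O(N^{23/48})$, by Corollary 2.2(a) and the bound $s_1\le\max(X,G)$.

For $2\le k\le K$, define the event

$$\mathcal G_k=\{s_k\ge N\varepsilon_k^{2/3}\ \text{ and }\ U_k\ge\varepsilon_k^{1/6}\}.$$

It belongs to $\mathcal F_{k-1}$. By Lemma 5.1, it fails with probability $O(\varepsilon_k^{1/18})$.

**Lemma 5.2** *On $\mathcal G_k$,*

$$s_{k-1}=s_k\,U_k^{1/\alpha_k}\big(1+O(\varepsilon_k^{1/6})\big)\qquad\text{and}\qquad s_{k-1}\ge N\varepsilon_{k-1}^{2/3}.$$

**Proof:** On $\mathcal G_k$ we have

$$U_kf_k(s_k)\ge\varepsilon_k^{5/6}M_k=\varepsilon_k^{-1/6}M_{k-1}.$$

By Theorem 3.3, $U_kn(u_k)=U_kf_k(s_k)+O(M_{k-1})$. This exceeds $324M_{k-1}\ge n(u_{k-1})$. So $b_k>0$, and $u_{k-1}$ is not on the spine of $u_k$.

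By (R1), $u_{k-1}$ is then the left child of a node $v$ of rank $k$ on that spine. Thus $s_{k-1}=t_k(v)$ and $b_k=n(v^+)$. Applying Theorem 3.3 to $v$, we get

$$U_kn(u_k)=n(v)+O(M_{k-1})=f_k(s_{k-1})+O(M_{k-1}).$$

Comparing the two expressions gives $f_k(s_{k-1})=U_kf_k(s_k)(1+O(\varepsilon_k^{1/6}))$. Since $1/\alpha_k\le4/3$, the first claim follows. It implies

$$s_{k-1}\ge\tfrac12N\varepsilon_k^{8/9}\ge N\varepsilon_k^{4/3}=N\varepsilon_{k-1}^{2/3},$$

which is the second claim. ■

Let $\kappa$ be the largest $k\in\{1,\ldots,K\}$ such that $\mathcal G_2,\ldots,\mathcal G_k$ all hold. By (2), the sum of the $\varepsilon_i^{1/6}$ over $i\le K$ is bounded by a small constant. Hence

$$s_1=\Theta\Big(s_k\prod_{i=2}^kU_i^{1/\alpha_i}\Big)\qquad\text{whenever }2\le k\le\kappa. \tag{12}$$

Third, we compute the moments.

**Theorem 5.3** ***(Moments.)*** *Fix $q>0$. For every tree that minimizes the total loss on $[0,\ldots,N]$, and a uniform valuation,*

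$$\mathbb E D^q=\Theta\left(\frac{N^{q/2}}{(\log N)^{\log(1+q/2)}}\right).$$

*In particular, $\mathbb ED=\Theta(\sqrt N/(\log N)^{\log(3/2)})$ and $\mathbb ED^2=\Theta(N/\log N)$.*

**Proof:** Put $\rho=1+q/2$, so that $\rho^L=\Theta((\log N)^{\log\rho})$. By (11), it suffices to prove that $\mathbb EZ^q=\Theta(N^{q/2}\rho^{-L})$.

*Upper bound.* We always have $s_k\le N$ and $U_i^{1/\alpha_i}\le U_i$. So, by (12),

$$Z^q=O\Big(N^{q/2}\prod_{i=2}^{\kappa}U_i^{q/2}\Big).$$

This also holds when $\kappa=1$ and the product is empty. For $k<K$, the event $\kappa=k$ implies that $\mathcal G_{k+1}$ fails. That failure belongs to $\mathcal F_k$, so it is independent of $U_2,\ldots,U_k$. As $\mathbb EU_i^{q/2}=1/\rho$, we obtain

$$\frac{\mathbb EZ^q}{N^{q/2}}=O\Big(\rho^{-K}+\sum_{k=1}^{K-1}\varepsilon_{k+1}^{1/18}\rho^{-k}\Big)=O\Big(\rho^{-L}\sum_{j\ge0}2^{-2^j/18}\rho^{\,j}\Big)=O(\rho^{-L}).$$

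*Lower bound.* By Lemma 5.1, the event $s_K\ge N\varepsilon_K^{2/3}$ has probability at least $1/2$. It is independent of $U_1,\ldots,U_K$. Suppose that it holds, that $U_1\ge1/2$, and that $U_i\ge\varepsilon_i^{1/6}$ for $2\le i\le K$. The second claim of Lemma 5.2 then shows, by downward induction, that every $\mathcal G_i$ holds. So (12) applies with $k=K$ and $s_K=\Theta(N)$. Therefore

$$\mathbb EZ^q=\Omega\Big(N^{q/2}\prod_{i=2}^K\int_{\varepsilon_i^{1/6}}^1u^{q/(2\alpha_i)}\,du\Big).$$

The $i$-th integral is at least $\alpha_i(1-\varepsilon_i^{1/6})/\rho$. The product of the factors $\alpha_i(1-\varepsilon_i^{1/6})$ is bounded away from zero, which proves the lower bound. ■

Fourth, we find the limit law. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.4** ***(Limit law.)*** *For every tree that minimizes the total loss on $[0,\ldots,N]$, and a uniform valuation,*

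$$\sup_x\left|\Pr\left(\frac{\ln(\sqrt N/D)-L/2}{\sqrt L/2}\le x\right)-\Phi(x)\right|=O\left(\frac{\log L}{\sqrt L}\right),$$

*where $L=\lfloor\log\log N\rfloor$. In particular, $D=\sqrt N/(\log N)^{1/(2\ln2)+o(1)}$ with probability tending to $1$.*

**Proof:** Let $k$ be the largest integer with $\varepsilon_k\le L^{-18}$. By (2), we have $\varepsilon_k>L^{-36}$, $L-k=O(\log\log L)$, and $2\le k\le K$. A union bound gives $\Pr(\kappa<k)=O(1/L)$.

When $\kappa\ge k$, we have $\ln s_k=\ln N+O(\log L)$. Put $\xi_i=\ln(1/U_i)$. These are independent exponential variables with mean and variance $1$. By (12), when $\kappa\ge k$,

$$2\ln(\sqrt N/Z)=\sum_{i=1}^L\xi_i+Y+O(\log L),\qquad Y=\sum_{i=1}^L\gamma_i\xi_i,$$

where $\gamma_i=1/(2^i-1)$ for $i\le k$, and $\gamma_i=-1$ for $i>k$. We have $|\gamma_i|\le1$ and $\sum_i|\gamma_i|=O(\log\log L)$. Thus

$$\mathbb Ee^{|Y|/2}\le\prod_i\frac1{1-|\gamma_i|/2}\le e^{\sum_i|\gamma_i|}\le L.$$

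By Markov's inequality, $|Y|\le4\ln L$ with probability at least $1-1/L$. By Chebyshev's inequality, $\sum_i\xi_i\le2L$ with probability at least $1-1/L$.

When all three events hold, $Z\ge\sqrt N/(\log N)^{O(1)}$, and (11) gives $D=(1+o(1))Z$. So, with probability $1-O(1/L)$,

$$2\ln(\sqrt N/D)=\sum_{i=1}^L\xi_i+O(\log L). \tag{13}$$

The Berry–Esseen theorem [4, Section XVI.5] states that the standardized sum of $L$ independent copies of a fixed nondegenerate variable with finite third absolute moment has a distribution function within $O(L^{-1/2})$ of $\Phi$. Since $\Phi$ has a bounded derivative, (13) gives the stated estimate. The last claim follows from $e^{L/2}=\Theta((\log N)^{1/(2\ln2)})$. ■

**Remark:** Equation (13) says that $D$ is usually within a factor $L^{O(1)}$ of $\sqrt{N\,U_1\cdots U_L}$. The mean and the typical learning time have different exponents because $\mathbb E\sqrt U=2/3$, whereas $\exp(\mathbb E\ln\sqrt U)=e^{-1/2}$.

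## 6 Conclusions

For a constant valuation in $[0,\ldots,N]$, we determined how long a seller who exactly minimizes the total loss takes to learn it. The worst case is $\sqrt{2N}+(72N)^{1/4}+O(N^{1/6})$ periods. For a uniform valuation, the learning time obeys a lognormal limit law, and we found each positive moment up to constant factors. These results do not depend on how ties between optimal strategies are broken.

We have not determined the leading constants of the moments. Nor do our results cover nonuniform priors, or strategies that minimize the maximum loss. Both variants are considered in [1], and it would be interesting to know whether they lead to the same exponents.
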